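\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sym}{{\tt Sym}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\sym}{\mathrm{S}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\Section}[1]{\section{\bf #1}}

\begin{document}

\title[The Terwilliger algebra of $\Sym(n)$]{The Terwilliger algebra of the symmetric group is asymptotically the full centralizer algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
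Bogaerts and Dukes conjectured that the Terwilliger algebra $\T$ of the conjugacy scheme of $\Sym(n)$ equals the centralizer algebra $\B$ of conjugation and inversion, on which their semidefinite bound for permutation codes is built. Equality is known to fail for $n=6,7$, and we show that it fails for $n=8,10$ and all $n\ge 12$. Our main theorem is that the conjecture is nevertheless true asymptotically: $\dim\T\ge(1-n^{-a})\dim\B$ for some $a>0$ and all large $n$. In particular, $\dim\T\sim n!/2$. This also gives the asymptotic dimensions of irreducible $\T$-modules which fill almost all of the standard module.
\end{abstract}

\maketitle

\Section{Introduction and notation}

Let $G=\Sym(n)$, and let $C_c$ be its conjugacy class of cycle type $c$. The \emph{conjugacy scheme} has zero-one matrices $A_c$, with $A_c(\phi,\psi)=1$ when $\phi\psi^{-1}\in C_c$. Let $E'_c$ be the diagonal projection onto $C_c$. The \emph{Terwilliger algebra} is $\T=\langle A_c,E'_c\rangle$, acting on the \emph{standard module} $\C^G$. Conjugation and inversion give an action of $G\times 2$ on this module. Write $\K$ for the algebra spanned by that action, and $\B$ for its centralizer. Then $\T\subseteq\B$.

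For binary codes the corresponding two algebras coincide, and their small dimension makes Schrijver's semidefinite bound \cite{S} practical. In carrying the method over to permutation codes, Bogaerts and Dukes \cite{BD} worked with $\B$ and conjectured that $\T=\B$. This is true for $n\le5$ \cite{BM,BO}. However, Hamid and Oura \cite{HO} found the dimensions $758$ and $761$ for $n=6$. Herman, Maleki and Razafimahatratra \cite{HMR} found $4039$ and $4043$ for $n=7$, and conjectured that the inclusion is strict for all $n\ge6$.

These computations do not indicate how large $\T$ is in general. The algebra $\B$ has dimension about $n!/2$, while $\T$ has only $e^{O(\sqrt n)}$ generators. The only general lower bound on $\dim\T$ of which we know is the number of nonzero structure constants \cite{BM}, and this too is $e^{O(\sqrt n)}$. We prove that $\T$ is almost all of $\B$. Distances below are measured in the normalized Frobenius norm $\|Z\|=(\trace(Z^*Z)/n!)^{1/2}$.

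\begin{thm}\label{main}
There is a constant $a>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Every unitary matrix commuting with $\T$ lies within distance $n^{-a}$ of $\K$.
\item[(ii)] We have $\dim\T\ge(1-n^{-a})\dim\B$. In particular, $\dim\T\sim n!/2$.
\end{enumerate}
\end{thm}

Let $k$ index the irreducible characters of $G\times2$, and let $d_k$ be their degrees. The standard module is $\bigoplus_k\C^{m_k}\otimes\C^{d_k}$, and $\B$ is the direct sum of the full matrix algebras on the spaces $\C^{m_k}$.

\begin{corollary}\label{modules}
There are $\T$-submodules $\cW_k\subseteq\C^{m_k}$, the nonzero ones irreducible and pairwise non-isomorphic, such that $\sum_k(\dim\cW_k-d_k/2)^2=O(n^{-a}n!)$ for some $a>0$. The submodule $\bigoplus_k\cW_k\otimes\C^{d_k}$ has codimension $o(n!)$ in the standard module.
\end{corollary}

Section~\ref{sec-sign} shows that an error term is necessary. The remaining sections prove Theorem~\ref{main}. We regard one long cycle of a permutation as a circular tape, and the other cycles as a memory. In Section~\ref{sec-words} we find elements of $\T$ which rewrite short segments of the tape. Such an element acts at all places at once, but Section~\ref{sec-markers} confines it to one place using a pattern which almost never occurs by accident. This determines the commutant of $\T$, up to a small error, on one conjugacy class (Section~\ref{sec-class}). A character estimate then passes to the whole group (Section~\ref{sec-group}).

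The use of a marker is borrowed from translation-invariant quantum computation \cite{L,VC}. Commutators of insertions and deletions appear in work of Dieker and Saliola \cite{DS} on shuffling. From operator algebras we borrow an inequality of Pimsner and Popa \cite{PP}, and averaging over a commutant as in Christensen \cite{C}. For the standard representation theory that we use, see \cite{JK,Mac}.

For a partition $\lambda$, let $\chi_\lambda$, $d_\lambda$ and $H(\lambda)$ be its character, degree and product of hook lengths. A \emph{corner} is a removable box. For a map $Z$ into or out of a Hilbert space $\cH$, put $\|Z\|_{\cH}=(\trace(Z^*Z)/\dim\cH)^{1/2}$. The symbol $\eta$ denotes any quantity which is $O(n^{-a})$ for an absolute constant $a>0$; it may change from one occurrence to the next.

\Section{The centralizer algebra and the sign character}\label{sec-sign}

We begin with the size of $\B$.

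\begin{lemma}\label{size}
We have $\dim\B=(\frac12+\eta)n!$ and $\sum_k(d_k-2m_k)^2=\eta\,n!$.
\end{lemma}

\begin{proof}
Let $z_c=n!/|C_c|$, and let $s(\phi)=\sum_\lambda\chi_\lambda(\phi)$ be the number of square roots of $\phi$. The orbit count in \cite{BD} reads
$$\dim\B=\frac12\sum_c z_c+\frac1{2n!}\sum_{\phi\in G}s(\phi)^3.$$
At most $2^i$ classes move exactly $i$ points, and these have $z_c\le(n-i)!\,i^{i/2}$. Hence $\sum_cz_c=(1+\eta)n!$. If $p(n)$ is the number of partitions, then $\sum_\phi s(\phi)^2=p(n)n!$. So the second term is at most $p(n)^{3/2}\sqrt{n!}$. Finally, $\sum d_k^2=2n!$, $\sum m_kd_k=n!$ and $\sum m_k^2=\dim\B$.
\end{proof}

The obstruction to equality comes from the classes which split in the alternating group.

\begin{prop}\label{failure}
If $n=8$, $n=10$ or $n\ge12$, then $\T\ne\B$.
\end{prop}

\begin{proof}
Suppose $c$ consists of $i$ distinct odd parts, and let $\lambda$ be the self-conjugate partition with these diagonal hook lengths. The restriction of $\chi_\lambda$ to the alternating group has two constituents. Let $v_c$ be their difference, extended by zero to $G$. By a theorem of Frobenius \cite[\S2.5]{JK}, the support of $v_c$ is $C_c$. Also, $v_c$ is a matrix coefficient of the representation $\lambda$, namely the trace against an intertwiner with its twist by the sign. Thus $v_c$ is an eigenvector for every generator of $\T$.

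Conjugation acts on $v_c$ by the sign character. Inversion acts by $(-1)^{(n-i)/2}$, since a product of $(n-i)/2$ transpositions reverses all cycles. If $c'$ is a second such type with $i$ parts, the matrix $v_{c'}v_c^*$ therefore lies in $\B$ but not in $\T$. For even $n\ge8$, take $(n-1,1)$ and $(n-3,3)$. For odd $n\ge13$, take $(n-4,3,1)$ and $(n-6,5,1)$.
\end{proof}

\Section{Cyclic words and substitutions}\label{sec-words}

From now on $n$ is large, and
$$f=\lfloor n^{1/25}\rfloor,\qquad M=\lfloor f^{1/3}\rfloor.$$
Let $V=\C^n$, and write $S_\lambda$ for the irreducible polynomial $\GL(V)$-module of shape $\lambda$. Taking the \emph{multilinear part}, that is, the weight space $(1,\dots,1)$, is an equivalence between polynomial $\GL(V)$-modules of degree $n$ and $G$-modules. We describe maps on the former, but dimensions, traces and norms always refer to the latter. Thus $V^{\otimes n}$ is the regular module. Here $G$ acts by relabelling the \emph{letters}, and a commuting copy of $G$ permutes the \emph{positions}.

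Let $e$ be the average of the cyclic rotations of $V^{\otimes\ell}$, and let $r$ be the reversal. The space $\Cyc^\ell=eV^{\otimes\ell}$ is spanned by cyclic words. If $c$ has $c_\ell$ parts equal to $\ell$, cycle notation identifies $\C^{C_c}$ with $\bigotimes_\ell\sym^{c_\ell}(\Cyc^\ell)$, where $\sym^i$ denotes a symmetric power. Conjugation is relabelling, and inversion reverses every word.

We use the following matrices $E'_{c'}A_{c''}E'_c$. If $c''$ is the class of transpositions, the matrix \emph{cuts} a cycle into two, or \emph{joins} two cycles, in all possible ways. The lengths involved are determined by $c$ and $c'$. Next, let $c''$ be the class of $b$-cycles, and let $c'$ arise from $c$ by replacing a part $b$ with $b$ fixed points. Then the matrix \emph{dissolves} a $b$-cycle into fixed points, since multiplication by a $b$-cycle can create $b$ fixed points only by cancelling a cycle. Its adjoint \emph{forms} a cycle from $b$ fixed points, in all possible cyclic orders. In particular, $\T$ contains the projection onto $\sym^bV\subseteq\Cyc^b$ when there are no fixed points and the length $b$ occurs once.

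Put $R=6M$. For $f/2\le m\le n^{1/20}$, choose partitions $b(m)=(b_1,\dots,b_R)$ of $m$ with
$$b_i-b_{i+1}\ge9,\qquad m/2R\le b_i\le 2m/R,\qquad b(m)\subset b(m+1).$$
This is possible because $R^2=o(f)$. Define
$$\Mem_m=\sym^{b_1}V\otimes\dots\otimes\sym^{b_R}V\subseteq\Cyc^{b_1}\otimes\dots\otimes\Cyc^{b_R}.$$
Then $\Cyc^{n-m}\otimes\Mem_m$ is a subspace of the standard module, and its projection lies in $\T$. We call the long cycle the \emph{tape}.

\begin{lemma}\label{memory}
Let $k\in\{0,1,2\}$, and regard $\sym^kV$ as $k$ fixed points. Every equivariant map $\Mem_m\to\sym^kV\otimes\Mem_{m-k}$, tensored with the identity on the tape and on at most $M$ further $2$-cycles, belongs to $\T$.
\end{lemma}

\begin{proof}
Number the factors $1,\dots,R$, and give the fixed points the number $0$. The equivariant maps have a basis indexed by arrays $(n_{ij})$, where $n_{ij}$ letters pass from factor $i$ to factor $j$. View the off-diagonal entries as a directed multigraph. For each of its arcs $i\to j$ in turn, move one letter from $i$ to $j$ in all possible ways. The result is a positive multiple of the basis element, plus terms in which some letter moved twice. The latter have fewer arcs. By induction, it suffices to perform these moves in $\T$, in some order.

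The multigraph is a union of simple cycles and $k$ paths ending at $0$. Traverse them one at a time, postponing the arcs into $0$ until the end. All lengths then stay within $3$ of their initial values, so they remain distinct. To move a letter from $i$ to $0$, cut a fixed point from cycle $i$. To move it to $j\ne0$, do the same, dissolve cycle $j$, and form one cycle from all the fixed points.
\end{proof}

A \emph{store} is a polynomial module $U$ of degree $m\in[f/2,n^{1/20}]$ whose constituents have at most $3M$ rows. Every module placed beside the tape below has degree between $f-O(1)$ and $O(f)$, and at most $2M+O(1)$ rows, so it is a store.

Call an equivariant map $t:\Cyc^\ell\otimes U\to\Cyc^{\ell'}\otimes U'$ \emph{realizable} if $(1\otimes v)t(1\otimes u)\in\T$ for all equivariant $u:\Mem_m\to U$ and $v:U'\to\Mem_{m'}$. Each constituent of a store dominates $b(m)$, and so occurs in $\Mem_m$. Hence there are equivariant maps $u_i:\Mem_m\to U$ with $\sum u_iu_i^*=1$. It follows that realizable maps are closed under composition, as well as under linear combinations and adjoints. By Lemma~\ref{memory}, they include $1\otimes u$ for every equivariant map $u$ between stores.

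Let $X$ be a unitary matrix commuting with $\T$. For each store $U$, the formula $\sum_i(1\otimes u_i)X(1\otimes u_i^*)$ defines a unitary operator on the multilinear part of $\Cyc^\ell\otimes U$. We again call it $X$. By construction,
\begin{equation}\label{commute}
Xt=tX\quad\text{for every realizable }t.
\end{equation}

We now construct realizable maps which act locally on the tape. Define
$$\Phi:V^{\otimes\ell}\otimes U\otimes\C^2\to\Cyc^\ell\otimes U,\qquad\Phi(v_0,v_1)=\sqrt\ell\,e(v_0+rv_1).$$
Let $\iota$ exchange the two coordinates of $\C^2$; under $\Phi$ it corresponds to inversion. Given $h:V^{\otimes p}\otimes U\to V^{\otimes q}\otimes U'$, let it act on the last $p$ tape positions and the store. Up to a scalar, $\Phi h\Phi^*$ is the sum of the actions of $h$ on all segments of length $p$, read in both directions.

\begin{prop}\label{substitution}
For $p,q\ge2$ there is a constant $N_0$ with the following property. Suppose $\gamma=\alpha\cap\beta$ has at least $N_0$ corners, $|\beta/\gamma|=p$ and $|\alpha/\gamma|=q+i$, where $i\in\{0,1\}$. Then, for every equivariant
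$$h:V^{\otimes p}\otimes S_\alpha\to V^{\otimes q}\otimes S_\beta\otimes V^{\otimes i},$$
the map $\Phi h\Phi^*$ is realizable. The stores may contain a further tensor factor on which $h$ acts trivially.
\end{prop}

\begin{proof}
\emph{Step 1: exchanges.} Let $L_{p,q}$ exchange a segment of $p$ tape letters with $q$ stored letters, summed over all segments and both directions. Feed it a word $w$ of $q$ vectors, and pair the outgoing letters with a word $\omega$ of $p$ covectors. This gives an operator $[\omega\to w]$ on the tape, which replaces $\omega$ by $w$, and the reverse of $\omega$ by the reverse of $w$. A \emph{diagram} is an exchange, together with some \emph{wires} which return stored letters directly to the store, and with any ordering of the stored letters. A wire from the vector $x$ to the covector $\varphi$ contributes the factor $\varphi(x)$.

Let $I_x$ insert $x$ in each gap of the tape, let $I_{xy}$ insert $xy+yx$, and let $D_\varphi$ delete a letter. These are joins and cuts, so they are realizable by Lemma~\ref{memory}. A letter has two neighbouring gaps before its deletion and leaves only one afterwards. Therefore
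$$D_\varphi I_{xy}-I_{xy}D_\varphi=[\varphi\to xy]+2\varphi(x)I_y+2\varphi(y)I_x.$$
So $L_{1,2}$ is realizable, and so is $L_{2,1}$ by taking adjoints.

\emph{Step 2: commutators.} We claim that for $p,q\ge2$ and $k=p+q-3$ there is a realizable map
\begin{equation}\label{program}
\Lambda=L_{p,q}\otimes1_{V^{\otimes k}}+\text{a linear combination of other diagrams}.
\end{equation}
Here the coefficients do not depend on $n$. Each other diagram has at least $k$ wires, including a \emph{stray} wire, meaning one which is absent from the first term.

Consider the commutator of $[\omega\to ws]$ and $[\sigma\omega'\to w']$. Here $s$ and $\sigma$ are single letters, the four words are nonempty, and the two operators use separate stored letters. The terms in which they act on disjoint segments cancel. In every other term, one operator removes a letter inserted by the other, which creates a new wire. If the only new wire joins $s$ to $\sigma$, then $w$ and $\omega'$ lie on opposite sides of that letter. These terms sum to $\pm\sigma(s)[\omega\omega'\to ww']$. Start with $L_{1,2}$ and $L_{2,1}$, whose commutator gives the case $p=q=2$. A further commutator with $L_{2,1}$ raises $p$, and one with $L_{1,2}$ raises $q$. Existing wires persist, so (\ref{program}) follows by induction.

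\emph{Step 3: removing stray wires.} Let $K$ be a large constant. If $N_0$ is large enough, we can choose $k$ corners of $\gamma$ whose contents differ by at least $K$ from each other, and from those of all boxes in $\alpha/\gamma$ and $\beta/\gamma$. Removing these corners in a fixed order gives a partition $\delta$ and a branching isometry $\varepsilon:S_\gamma\to V^{\otimes k}\otimes S_\delta$. For equivariant maps
$$u\in\Hom(S_\alpha,V^{\otimes q}\otimes S_\gamma),\qquad v\in\Hom(V^{\otimes p}\otimes S_\gamma,S_\beta),$$
the map $v\varepsilon^*\Lambda\varepsilon u$ is realizable. The first term of (\ref{program}) contributes $vL_{p,q}u$.

Take another diagram, with $k'\ge k$ wires. On each side, permute the letters so that the wires are the $k'$ factors next to $S_\delta$. Expand in Young's bases, indexed by chains of partitions from $\delta$ to $\alpha$ and from $\delta$ to $\beta$. By orthogonality of the branching maps, two chains contribute only if their first $k'$ steps agree. These steps lie in $\alpha\cap\beta$, so $k'=k$ and they end at $\gamma$. Hence the contribution is a combination of maps $v'L_{p,q}u'$.

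Its coefficients are $O(1/K)$ for unit vectors $u,v$. To see this, give the $k$ chosen corners distinct labels. Give all boxes of $\alpha/\gamma$ one further label, and all boxes of $\beta/\gamma$ another. In Young's orthogonal form, transposing two consecutive letters with different labels interchanges the two steps of the chain, up to a phase and an error $O(1/K)$. Transposing two with the same label preserves the sequence of labels. So, up to $O(1/K)$, every letter keeps its label. A stray wire joins different labels and then contributes zero.

Thus $v\varepsilon^*\Lambda\varepsilon u$ is obtained by applying a linear map $1+O(1/K)$ to $v\otimes u$, and then the map $v\otimes u\mapsto vL_{p,q}u$. The first map is invertible for large $K$. Therefore every $vL_{p,q}u$ is realizable.

\emph{Step 4: general $h$.} Realize $S_\alpha$ and $S_\beta$ inside tensor powers of $V$. By Schur--Weyl duality, $h$ is a combination of compressed permutations of positions. A permutation carrying $y$ positions of $S_\alpha$ into $S_\beta$ has zero compression unless $\alpha$ and $\beta$ contain a common partition of size $y$. Hence $y\le|\gamma|$, and all $q+i$ outgoing letters come from $S_\alpha$. For $i=0$, this says that $\Phi h\Phi^*$ is a combination of the maps $vL_{p,q}u$. For $i=1$, first extract the extra letter by a map of stores, and then apply the case $i=0$. A further tensor factor in the store affects none of these steps.
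\end{proof}

\Section{Markers}\label{sec-markers}

Fix a unitary matrix $X$ commuting with $\T$. All estimates are uniform in $X$.

The \emph{weight} of a corner $\square$ of $\lambda$ is $H(\lambda)/H(\lambda-\square)$. It is the product of $x/(x-1)$ over the hook lengths $x$ of the other boxes in its row and column. Adding or removing a box elsewhere changes it by a factor of at most $2$.

Let $t$ be a large absolute constant, let $j=2t+7$, and let $N$ be sufficiently large in terms of $t$. Call a pair $(\lambda,\mu)$ \emph{good} if $\lambda$ has at least $N$ corners of weight at least $M^{1/4}$, if $f\le|\lambda|\le|\lambda|+|\mu|\le3N^2f$, and if $\lambda$ and $\mu$ together have at most $2M$ rows. Put
$$\cH_{\lambda\mu}=V^{\otimes L}\otimes S_\lambda\otimes S_\mu\otimes\C^2,\qquad L=n-|\lambda|-|\mu|.$$
An \emph{absorption} applies a branching projection $V\otimes S_\lambda\to S_{\lambda+\square}$ or $V\otimes S_\mu\to S_{\mu+\square}$ to the last of the $L$ letters. It satisfies $hh^*=1$.

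Let $\lambda$ come from a good pair, possibly with one or two boxes added. Remove $j$ corners of weight at least $M^{1/4}/4$ to get $\alpha$. Let $Q$ be $t+\{1,2,5,7\}$ or its mirror image $t+\{1,3,6,7\}$. A \emph{marker} is an equivariant isometry $S_\lambda\to V^{\otimes j}\otimes S_\alpha$ whose image is antisymmetric in the positions of $Q$, and symmetric in the other $j-4$ positions. Markers exist, because the removed boxes lie in distinct rows and columns, so that the space of equivariant maps is the regular module of $\Sym(j)$. Following a marker by $\Phi$ gives
$$\Psi:\cH_{\lambda\mu}\to\Cyc^{L+j}\otimes S_\alpha\otimes S_\mu.$$
The next lemma says that the place and direction of the marker can be recovered from the tape.

We shall write $\tau$ for the normalized trace on the group algebra of positions, and $P^g=gPg^{-1}$. For a set $B$ of positions, let $\mathcal{E}_B$ discard all permutations not supported on $B$. This map is positive and preserves $\tau$.

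\begin{lemma}\label{isometry}
We have $\|\Psi^*\Psi-1\|_{\cH_{\lambda\mu}}=O(nM^{-t/8})$.
\end{lemma}

\begin{proof}
The factor $S_\mu$ plays no part. Let $J$ be the $j$ marker positions and $B$ the positions of $S_\alpha$. The image of the marker is given by a projection $P$ supported on $J\cup B$. Now $\Psi^*\Psi$ is the sum of $PzP$ over the dihedral group of the tape, with a factor $\iota$ for reflections. So it suffices to prove $\tau(PP^z)=O(M^{-t/4})\tau(P)$ for $z\ne1$.

Suppose $|J\setminus zJ|<t$. Then $zQ\subseteq J$. The differences in $Q$ are distinct, so $|Q\cap zQ|\le2$. A transposition of two elements of $zQ\setminus Q$ fixes $P$ and negates $P^z$. Hence $PP^z=0$.

Otherwise, let $\mathcal{E}=\mathcal{E}_{B\cup(J\cap zJ)}$. Then $\tau(PP^z)=\tau(\mathcal{E}(P)\mathcal{E}(P^z))$, which is at most $\tau(P)$ times the operator norm of $\mathcal{E}(P)$. Write $\epsilon_\nu$ for the central idempotent of shape $\nu$, and $d_{\lambda/\nu}$ for the number of standard skew tableaux. We have $P\le\epsilon_\alpha\epsilon_\lambda$, and the branching rule gives
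$$\mathcal{E}(\epsilon_\alpha\epsilon_\lambda)=\epsilon_\alpha\sum_\nu d_{\lambda/\nu}\frac{H(\nu)}{H(\lambda)}\,\epsilon_\nu.$$
Only partitions $\nu\supseteq\alpha$ contribute. These arise from $\lambda$ by deleting at least $t$ of the chosen corners, so each coefficient is $O(M^{-t/4})$.
\end{proof}

We can now lift $X$ from cyclic words to linear words.

\begin{prop}\label{lift}
For each good pair there is a unitary operator $Y_{\lambda\mu}$ on $\cH=\cH_{\lambda\mu}$, commuting with $\iota$ and with all permutations of the $L$ positions, such that
\begin{equation}\label{unmarked}
\|X\Phi-\Phi Y_{\lambda\mu}\|_{\cH}\le n^{-4}.
\end{equation}
Moreover, for each absorption $h:\cH\to\cH'=\cH_{\lambda'\mu'}$ between good pairs,
\begin{equation}\label{step}
\|Y_{\lambda'\mu'}h-hY_{\lambda\mu}\|_{\cH'}\le n^{-4}.
\end{equation}
\end{prop}

\begin{proof}
Write $\approx$ for an error of norm $O(n^bM^{-t/8})$, where $b$ is an absolute constant independent of $t$. The maps $\Phi$ and $\Psi$ have operator norm at most $\sqrt{2n}$, and adding a box changes $\dim\cH$ by a factor of at most $n$. So products with these maps, and changes of normalization, only affect $b$. At the end we choose $t$ to make all errors smaller than $n^{-4}$.

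Put $X_\Psi=\Psi^*X\Psi$. Let $h$ be one of the following maps between the spaces $\cH$:
\begin{enumerate}
\item[(a)] the identity;
\item[(b)] a branching projection taking the first or the last letter into $S_\lambda$;
\item[(c)] a composite $S_\lambda\otimes S_\mu\to S_{\lambda-\square}\otimes V\otimes S_\mu\to S_{\lambda-\square}\otimes S_{\mu+\square'}$ of branching maps.
\end{enumerate}
Choose markers $\Psi$ and $\Psi'$ on the source and target, using disjoint sets of common corners. Then $\Psi'h\Psi^*$ is realizable, by Proposition~\ref{substitution} with $(p,q,i)=(j,j,0)$, $(j+1,j,0)$ and $(j,j,1)$ respectively. Apply (\ref{commute}), multiply on the right by $\Psi$, and use Lemma~\ref{isometry}. This gives
\begin{equation}\label{intertwine}
X\Psi'h\approx\Psi'hX_\Psi,\qquad\text{and hence}\qquad X_{\Psi'}h\approx hX_\Psi.
\end{equation}
The corresponding statements hold for $h^*$.

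Take $h=1$. Any two markers can be compared with a third on corners disjoint from both. So $X_\Psi$ is independent of the marker up to $\approx$. Also $X\Psi\approx\Psi X_\Psi$, whence $X_\Psi^*X_\Psi\approx1$.

The cyclic rotation of the $L$ letters is the sum, over all addable boxes, of taking the last letter into $S_\lambda$ and returning it as the first. The transposition of the last two letters is a combination, with bounded coefficients, of maps which take both into $S_\lambda$ and return them. By (\ref{intertwine}), these two permutations commute with $X_\Psi$ up to $\approx$. So does every element of $\Sym(L)$, being a word of length $O(n^2)$ in them and their inverses. Reversing the $j$ letters of a marker gives another marker, and replaces $\Psi$ by $\Psi r\iota$. Hence $\iota$ also commutes with $X_\Psi$ up to $\approx$.

Average $X_\Psi$ over conjugation by $\Sym(L)\times\langle\iota\rangle$. Let $Y_{\lambda\mu}$ be a unitary polar factor of the average, chosen in the commutant of this group. Then $Y_{\lambda\mu}\approx X_\Psi$. This proves (\ref{step}), since an absorption into $S_\mu$ is a sum of maps (b) followed by maps (c).

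Finally, let $h$ absorb the last two letters into $S_\lambda$. Choose a marker $\Psi'$ on its target using corners of $\lambda$. Then $\Phi h^*\Psi'^*$ is realizable, by the case $(p,q,i)=(j,2,0)$. As before,
$$X\Phi h^*\approx\Phi h^*X_{\Psi'}\approx\Phi Y_{\lambda\mu}h^*.$$
Multiplying by $h$ and summing over all such $h$ gives (\ref{unmarked}), because $\sum h^*h=1$.
\end{proof}

\Section{The commutant on one conjugacy class}\label{sec-class}

We need to compare the operators $Y_{\lambda\mu}$ on spaces of very different dimensions. Their invariance under $\Sym(L)$ makes this possible.

\begin{lemma}\label{average}
Let $B$ and $J$ be disjoint sets of positions, with $m=|B\cup J|\le n^{1/20}$. Let $P\le P_0$ be nonzero projections supported on $B\cup J$ and $B$ respectively, with $\mathcal{E}_B(P)=\theta P_0$. Let $g$ be a uniformly random permutation of the positions outside $B$, and put $x=|J\cap gJ|$. Then
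$$\tau(PP^g)\le m^x\theta^2\tau(P_0),\qquad\mathbb{E}\,m^x=1+\eta.$$
Consequently $\overline P=\mathbb{E}\,P^g$ satisfies $\tau\big((\overline P/\theta-P_0)^2\big)=\eta\,\tau(P_0)$.
\end{lemma}

\begin{proof}
If $\mathcal{E}$ is restriction to a subgroup of index $i$, then $y^*y\le i\,\mathcal{E}(y^*y)$. This inequality of Pimsner and Popa follows by splitting $y$ over cosets and using Cauchy--Schwarz. It gives $\mathcal{E}_{B\cup(J\cap gJ)}(P)\le m^x\theta P_0$, and hence the first bound. Also
$$\mathbb{E}\,m^x\le\sum_i\binom mi(2m/n)^im^i\le\exp(2m^3/n).$$
For the last assertion, expand the square.
\end{proof}

\begin{lemma}\label{chain}
Let $\cH_0,\dots,\cH_k$ belong to a sequence of good pairs, in which one of the two partitions grows by a box at each step and the other is fixed. Let $Y_i$ be their unitary operators, and let $h=h_k\cdots h_1$ be the product of the absorptions. Then $\|Y_kh-hY_0\|_{\cH_k}=\eta$. For every unitary $\kappa\in\C[G\times2]$, acting by relabelling and by $\iota$,
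$$\|Y_k-\kappa\|_{\cH_k}=\|Y_0-\kappa\|_{\cH_0}+\eta.$$
\end{lemma}

\begin{proof}
Realize each $S_\lambda$ and $S_\mu$ by a minimal projection in the group algebra of its positions, these projections decreasing along the sequence. Then $h_k\cdots h_{i+1}$ becomes a projection $P$ below the projection $P_0$ defining $\cH_i$. By minimality, $\mathcal{E}_B(P)$ is a multiple of $P_0$, where $B$ is the set of store positions of $\cH_i$. So Lemma~\ref{average} applies. If $Z$ maps into $\cH_i$ and $ZZ^*$ commutes with the permutations of its tape positions, then
\begin{equation}\label{restrict}
\|PZ\|_{\cH_k}^2=\trace(ZZ^*\overline P/\theta)/\dim\cH_i.
\end{equation}

First take $Z=Y_ih_i-h_iY_{i-1}$. By Cauchy--Schwarz and (\ref{step}), the right side is $O(n^{-4})$. Telescoping over at most $n$ steps gives the first assertion. Next take $i=0$ and $Z=Y_0-\kappa$. The right side is now $\|Z\|_{\cH_0}^2+\eta$. Since $h$ commutes with $\kappa$, the second assertion follows.
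\end{proof}

The same averaging applies to $\Phi$. The operator $\Phi^*\Phi$ is a sum over the dihedral group, in which each nonidentity element has at most two fixed points. Its average over $\Sym(L)$ is therefore within $\eta$ of the identity. If $Z$ has bounded operator norm and commutes with $\Sym(L)$, we obtain
\begin{equation}\label{close}
\|\Phi Z\|_{\cH}^2=\|Z\|_{\cH}^2+\eta.
\end{equation}

Now let $\lambda^0=((N+1)f,Nf,\dots,2f)$. Each of its $N$ corners has weight at least $f$.

\begin{prop}\label{kappa}
There is a unitary $\kappa\in\C[G\times2]$ with $\|Y_{\lambda^0\emptyset}-\kappa\|_{\cH_{\lambda^0\emptyset}}=\eta$.
\end{prop}

\begin{proof}
Let $P$ be the minimal projection belonging to a standard tableau of shape $\lambda^0$, supported on a set $J$ of $m$ positions. Then $\cH_{\lambda^0\emptyset}=PV^{\otimes n}\otimes\C^2$. Extend $Y=Y_{\lambda^0\emptyset}$ by zero to $V^{\otimes n}\otimes\C^2$, and let $\tau$ also denote the normalized trace on this space.

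Grow $\mu$ from $\emptyset$ to $\lambda^0$ along the same tableau. The product of the absorptions is $P^s$, for an involution $s$ exchanging $J$ with a disjoint set. By Lemma~\ref{chain}, $Y'=Y_{\lambda^0\lambda^0}$ is within $\eta$ of $YP^s$ on $\cH_{\lambda^0\lambda^0}$. On this space $s$ exchanges the two factors of the store. This exchange is realizable, so (\ref{unmarked}) and (\ref{close}) show that $Y'$ is within $\eta$ of $sY's$. Hence $YP^s$ is within $\eta$ of $Y^sP$, which means that
$$\tau(Y^*Y^s)=(1+\eta)\tau(P)^2.$$
As $Y$ commutes with $\Sym(L)$, the same holds for every permutation $g$ of the positions with $J\cap gJ=\emptyset$. For arbitrary $g$, Cauchy--Schwarz gives $|\tau(Y^*Y^g)|\le\tau(PP^g)$.

Average over all $g$, and put $\kappa_0=\mathbb{E}\,Y^g/\tau(P)$ and $\zeta=\mathbb{E}\,P^g/\tau(P)$. Lemma~\ref{average}, with $B=\emptyset$, gives
$$\tau(\kappa_0^*\kappa_0)=1+\eta,\qquad\tau((\zeta-1)^2)=\eta.$$
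The operator $\kappa_0$ commutes with $\iota$ and all permutations of positions, so $\kappa_0\in\C[G\times2]$. Moreover $|\langle\kappa_0v,w\rangle|^2\le\langle\zeta v,v\rangle\langle\zeta w,w\rangle$ and $\zeta$ is central. Thus $|\kappa_0|\le\zeta$, and
$$1+\eta=\tau(|\kappa_0|^2)\le\tau(|\kappa_0|\zeta)=\tau(|\kappa_0|)+\eta.$$
Let $\kappa$ be a unitary polar factor of $\kappa_0$. Then $\tau(\kappa^*Y)=\tau(P)\tau(|\kappa_0|)$. The square of the required distance is therefore $2-2\tau(|\kappa_0|)=\eta$.
\end{proof}

Let $c$ be the cycle type $(\ell,2^M,1^f)$, where $\ell=n-2M-f$. Then
$$\C^{C_c}=\Cyc^\ell\otimes\sym^M(\sym^2V)\otimes\sym^fV,\qquad\sym^M(\sym^2V)=\bigoplus_\rho S_\rho,$$
where $\rho$ runs over the partitions of $2M$ with even parts. In particular, $\sum_\rho d_\rho=(2M-1)!!$.

\begin{lemma}\label{corners}
Choose $\rho$ with probability proportional to $d_\rho$. With probability $1-\eta$, it has at least $M^{1/5}$ corners of weight at least $M^{1/3}$.
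\end{lemma}

\begin{proof}
There are at most $2\sqrt M$ corners, and their weights $w$ sum to $2M$ by the branching rule. Remove a corner and then its left neighbour, giving an even partition $\rho^-$. The second removal has weight at least $w/4$. Indeed, the row product loses one factor $2$ and its other factors increase. The column product is multiplied by $\prod(1-x^{-2})\ge1/2$, taken over distinct integers $x\ge2$. Hence
$$w^2\le4H(\rho)/H(\rho^-)=8M(2M-1)d_{\rho^-}/d_\rho.$$
Each $\rho^-$ arises $O(\sqrt M)$ times, so $\mathbb{E}\sum w^2=O(M^{3/2})$. With probability $1-\eta$, all weights are thus at most $M^{4/5}$. The weights below $M^{1/3}$ sum to at most $2M^{5/6}$, and the lemma follows.
\end{proof}

\begin{prop}\label{oneclass}
With $\kappa$ as in Proposition~\ref{kappa}, the restriction of $X-\kappa$ to $\C^{C_c}$ satisfies $\|X-\kappa\|_{\C^{C_c}}=\eta$.
\end{prop}

\begin{proof}
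Put $U=\sym^M(\sym^2V)\otimes\sym^fV$. We first check that the restriction of $X$ is the operator attached to the store $U$ in Section~\ref{sec-words}. Form the cycles of $\Mem_f$ from the fixed points. Then, $M$ times, cut a $2$-cycle into fixed points and apply the adjoint of a map from Lemma~\ref{memory} with $k=2$. This produces equivariant maps $U\to\Mem_{f+2M}$ lying in $\T$. They have no common kernel, since $U$ embeds in $(\sym^2V)^{\otimes M}\otimes\sym^fV$ and each $(\sym^2V)^{\otimes i}\otimes\sym^fV$ is a store. They intertwine both operators with $X$, so the two operators agree.

Let $\rho$ be as in Lemma~\ref{corners}, and put $\lambda=(f,\rho)$. By the hook formula, $S_\lambda$ accounts for a fraction at least $1-2M/(f-2M)$ of $\sym^fV\otimes S_\rho$. So the spaces $\Cyc^\ell\otimes S_\lambda$ fill a fraction $1-\eta$ of $\C^{C_c}$, and it suffices to treat each of them.

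Grow both $\lambda^0$ and $\lambda$ to $\lambda^0\cup\lambda$, keeping $\mu=\emptyset$. Along the first sequence, the $N$ corners of $\lambda^0$ keep weight at least $f$. Along the second, only the first $N$ rows change, so the weight of a lower corner drops by a factor of at most $2^N$. All the pairs are therefore good. Lemma~\ref{chain} and Proposition~\ref{kappa} give $\|Y_{\lambda\emptyset}-\kappa\|_{\cH_{\lambda\emptyset}}=\eta$. Now (\ref{unmarked}) and (\ref{close}) give $\|(X-\kappa)\Phi\|_{\cH_{\lambda\emptyset}}=\eta$. This is the required estimate, because $\Phi\Phi^*=2\ell$ and $\dim\cH_{\lambda\emptyset}=2\ell\dim(\Cyc^\ell\otimes S_\lambda)$.
\end{proof}

\Section{From one class to the whole group}\label{sec-group}

We use two published estimates. Roichman \cite{R} proved that there are constants $b>0$ and $0<q<1$ such that, for $n>4$ and any $\pi$ moving $s$ points,
\begin{equation}\label{roichman}
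|\chi_\nu(\pi)|/d_\nu\le\max\{q,\nu_1/n,\nu'_1/n\}^{bs}.
\end{equation}
Fulman \cite{F}, refining a theorem of Kerov, proved that under the Plancherel measure $d_\lambda^2/n!$ the distribution function of $(n-1)\chi_\lambda((12))/(\sqrt2\,d_\lambda)$ is uniformly within $O(n^{-1/4})$ of the standard normal one. This variable vanishes when $\lambda$ is self-conjugate, so such partitions have total measure $\eta$.

Let $E_\lambda(\phi,\psi)=d_\lambda\chi_\lambda(\phi\psi^{-1})/n!$ be the primitive idempotents of the scheme. Keep $c=(\ell,2^M,1^f)$, and put $F=z_c\sum_\lambda E_\lambda E'_cE_\lambda$.

\begin{lemma}\label{spread}
We have $\|F-I\|=\eta$.
\end{lemma}

\begin{proof}
Write $\chi_\lambda^2=\sum_\nu g_{\lambda\nu}\chi_\nu$. The mean of $\chi_\nu(\phi\psi^{-1})$ over $\phi,\psi\in C_c$ is $\chi_\nu(c)^2/d_\nu$. Since $\trace F=n!$, it follows that
\begin{equation}\label{variance}
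\|F-I\|^2=\sum_\lambda\frac{d_\lambda^2}{n!}\sum_{\nu\ne(n)}\chi_\nu(c)^2\,\frac{g_{\lambda\nu}}{d_\nu}.
\end{equation}
The sign character contributes the measure of the self-conjugate partitions, which is $\eta$. We bound the other terms uniformly in $\lambda$.

Choose $\pi$ with probability $\chi_\lambda(\pi)^2/n!$, and let $x$ be its number of fixed points. A partition of size at most $n$ has at most $\sqrt{2n}$ corners. By Frobenius reciprocity,
\begin{equation}\label{moments}
\mathbb{E}\,x(x-1)\cdots(x-k+1)=\sum_{\delta\vdash n-k}d_{\lambda/\delta}^2\le k!\,(2n)^{k/2}.
\end{equation}
Taking $k=\lfloor\sqrt n/6\rfloor$ shows that $x\ge n/2$ has probability $e^{-\Omega(\sqrt n)}$.

Now put $k=n-\max(\nu_1,\nu'_1)$ and $m=f+2M\le2n^{1/25}$. If $k>n^{1/10}$, then (\ref{roichman}) gives
$$g_{\lambda\nu}/d_\nu=\mathbb{E}\,\chi_\nu(\pi)/d_\nu\le e^{-\Omega(n^{1/10})}.$$
As $\sum_\nu\chi_\nu(c)^2=z_c\le n\,m!$, these terms contribute $\eta$.

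Suppose $1\le k\le n^{1/10}$. There are at most $2^k$ such $\nu$, and each has $d_\nu\ge\binom{n-k}k\ge(n/2k)^k$. One of $\nu,\nu'$ occurs in the permutation character on $k$-tuples of distinct points, so (\ref{moments}) also bounds $g_{\lambda\nu}$. Since $\ell>n/2$, the partition $\nu$ has at most one rim hook of length $\ell$. Its removal leaves a partition of $m$ with at most $k$ boxes outside the first row, or outside the first column. The Murnaghan--Nakayama rule gives $|\chi_\nu(c)|\le m^k$. So these terms contribute at most $\sum_{k\ge1}(6m^2n^{-3/10})^k=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $X$ and $\kappa$ be as above, and put $Z=(X-\kappa)^*(X-\kappa)$. This matrix commutes with every $E_\lambda$ and has operator norm at most $4$. By Lemma~\ref{spread} and Proposition~\ref{oneclass},
$$\|X-\kappa\|^2=\frac{\trace(ZF)}{n!}+\eta=\frac{\trace(ZE'_c)}{|C_c|}+\eta=\eta.$$
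This proves (i).

Let $B\in\B$ be unitary. It commutes with $\kappa$, so $\|XBX^*-B\|=\eta$. Averaging over all unitary $X$ commuting with $\T$ gives the orthogonal projection $\Pi$ onto $\T$, by the double centralizer theorem. Hence $\|\Pi B\|^2=1-\eta$.

Now choose $B$ from Haar measure on the unitary group of $\B$. Take the orthonormal basis of $\B$ consisting of scaled matrix units $u$. The coordinates of $B$ are uncorrelated, and those in block $k$ have variance $d_k/(m_kn!)$. Also $\|\Pi u\|\le1$ and $\sum_u\|\Pi u\|^2=\dim\T$. Therefore
$$1-\eta=\mathbb{E}\,\|\Pi B\|^2\le\frac{2\dim\T}{n!}+\frac1{n!}\sum_km_k|d_k-2m_k|.$$
The last term is $\eta$, by Lemma~\ref{size} and Cauchy--Schwarz. Together with that lemma, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{modules}]
Assign each isomorphism class of irreducible $\T$-modules to one space $\C^{m_k}$ in which it occurs. Let $\cW_k$ be a module of greatest dimension assigned to $k$, or zero if there is none, and put $w_k=\dim\cW_k$. The dimensions assigned to $k$ sum to at most $m_k$, so $\dim\T\le\sum w_km_k$. Hence
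$$\sum_k(m_k-w_k)^2\le\sum_k(m_k-w_k)m_k\le\dim\B-\dim\T=\eta\,n!.$$
Lemma~\ref{size} gives the first assertion. The codimension is $\sum(m_k-w_k)d_k$, which is $\eta\,n!$ by Cauchy--Schwarz.
\end{proof}

\Section{Concluding remarks}

By Corollary~\ref{modules}, $\T$ has simple components of degree $\sqrt{n!}\,e^{-O(\sqrt n)}$. So passing from $\B$ to the Terwilliger algebra gives asymptotically no saving in the dimension of the algebra behind the semidefinite program of \cite{BD}. A much smaller matrix algebra for permutation codes must omit some of the generators $A_c$ or $E'_c$. Our results give no new numerical bounds on codes.

Theorem~\ref{main} is only asymptotic. The constant $a$ is small, and we have not estimated how large $n$ must be. The exact codimension of $\T$ in $\B$ remains unknown, as does the question of equality for $n=9$ and $n=11$. The exceptional modules in Proposition~\ref{failure} all belong to the sign character. It would be interesting to know whether, for large $n$, every exception belongs to a partition with a very long first column.

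\end{document}
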